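\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\centerline{\bf The smoothness threshold for $\ell_1$-penalized M-estimation}
\centerline{\bf on bounded $\ell_1$-balls}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} We study $\ell_1$-penalized M-estimation over a bounded $\ell_1$-ball, with $n$ observations and $p$ parameters. All that is known about the loss is that its partial derivatives are bounded and have a concave modulus of continuity $\omega$ in the $\ell_1$-norm. No linear predictors and no convexity are assumed. For independent observations, a tuning parameter $\lambda\asymp\sqrt{\log p/n}$ controls the empirical process of all such losses if and only if $\sum_m\omega^2(1/m)<\infty$. Thus a H\"older exponent above $1/2$ suffices for the derivatives, and the exponent $1/2$ does not. For $n^2\le p\le {\rm e}^{n/2}/2$ we find the worst-case order of $\lambda$ for every $\omega$, and show that it is also the minimax order of the excess risk. For the martingale process generated by arbitrarily dependent observations, the criterion becomes $\sum_m\omega(1/m)/\sqrt m<\infty$. The upper bound for independent observations comes from a direct chaining of the simplex, without Sudakov minoration.

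\section{Introduction}\label{intro.section}

Consider independent observations $X_1,\ldots,X_n$ in a space ${\cal X}$, a parameter set $\Theta\subset\R^p$, where $p\ge2$ may far exceed $n$, and a loss $\rho_\theta:{\cal X}\to\R$. Denote the empirical risk by $P_n\rho_\theta:=\sum_i\rho_\theta(X_i)/n$ and its expectation by $P\rho_\theta$. The $\ell_1$-penalized M-estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\bigl\{P_n\rho_\theta+\lambda\|\theta\|_1\bigr\}.$$
It satisfies oracle inequalities as soon as $\lambda$ exceeds the slope of the process
$$Y(\theta,\theta^*):=(P_n-P)(\rho_\theta-\rho_{\theta^*})$$
on the balls $B_M(\theta^*):=\{\theta\in\R^p:\|\theta-\theta^*\|_1\le M\}$, see \cite{BvdG}. If $Y$ is linear in $\theta$, this slope is a maximum of $p$ averages, and one may take $\lambda\asymp\sqrt{\log p/n}$.

Van de Geer \cite{vdG} asked whether the same order is right for non-linear models. She proved that it is when the loss is a Lipschitz function of a fixed number of linear predictors, as in mixture regression \cite{Staedler}. The proof compares $Y$ with a linear Gaussian process, by generic chaining and Sudakov minoration \cite{Talagrand}. For one predictor the contraction inequality \cite{LT} can be used instead, and for several there is now the vector version of \cite{Maurer}.

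Much less is known when the loss has no linear predictors. Under a componentwise Lipschitz condition, the bound of \cite{vdG} involves the condition number of a $p\times p$ Gram matrix, and so it requires $p\le n$. The high-dimensional theory of \cite{Mei} assumes a gradient of generalized linear form. In \cite{Elsener} the bound on the empirical process is a hypothesis, which is verified model by model. Some restriction is unavoidable: Feldman \cite{Feldman} showed that for Lipschitz losses, uniform convergence on the $\ell_1$-ball can require $n$ to be of order $p$. On the Euclidean ball, he showed that even a Lipschitz gradient does not repair this.

On the $\ell_1$-ball smoothness does repair it, and we determine exactly how much is needed. A {\it modulus} is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)=1$. We allow $\omega(0)>0$. Write $\|g\|_n^2:=\sum_i|g(X_i,i)|^2/n$, where $|\cdot|$ is the absolute value or the Euclidean norm.

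\begin{condition}\label{smooth.condition} (Componentwise smoothness on $B_M(\theta^*)$)
The loss is defined on all of $B_M(\theta^*)$. For certain non-random numbers $c_{i,\theta}$, the functions $\rho^c_\theta(X_i,i):=\rho_\theta(X_i)-c_{i,\theta}$ are continuously differentiable in $\theta$. For some $K_n=K_n(X_1,\ldots,X_n)$, their partial derivatives satisfy
$$\|\partial_j\rho^c_{\theta^*}\|_n\le K_n,\qquad
\|\partial_j\rho^c_\theta-\partial_j\rho^c_{\tilde\theta}\|_n\le K_n\,\omega(\|\theta-\tilde\theta\|_1)$$
for all $j$ and all $\theta,\tilde\theta\in B_M(\theta^*)$.
\end{condition}

The modulus $\omega\equiv1$ corresponds to a componentwise Lipschitz loss. If each single entry of the gradient and of the Hessian is bounded in $\|\cdot\|_n$, the condition holds with $\omega(t)=t$. No eigenvalues are involved.

Our results are expressed in terms of
$$N:=\Bigl\lceil\frac n{\log(2p)}\Bigr\rceil,\qquad
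\Omega_2(M):=\Bigl(\sum_{m=1}^N\omega^2(M/m)\Bigr)^{1/2},\qquad
\Omega_1(M):=\sum_{m=1}^N\frac{\omega(M/m)}{\sqrt m}.$$
Throughout, $C$ and $c$ are positive universal constants whose values may change, and $\lesssim$, $\gtrsim$ hide such constants. The main bound is that under Condition \ref{smooth.condition}, for all $n$ and $p$,
\begin{equation}\label{main.equation}
\EE\sup_{\theta\in B_M(\theta^*)}|Y(\theta,\theta^*)|\lesssim M\bigl(1+\Omega_2(M)\bigr)\sqrt{\frac{\log(2p)}n}\;\EE K_n .
\end{equation}
For $M=1$ and $n^2\le p\le{\rm e}^{n/2}/2$, this bound is attained for every modulus. In that range we also show that a tuning parameter of smaller order can make $\hat\theta$ inconsistent in $\ell_1$, and that no other estimator has a worst-case excess risk of smaller order. If the observations may depend on each other, and the loss is centered at its conditional means, the sharp factor is $\Omega_1$ in place of $\Omega_2$. (There the bounds on the derivatives are imposed pointwise.) For $\omega(t)=t^\alpha$ with fixed $\alpha$, the worst-case orders on the unit ball, in the same range of $p$, are as follows.

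\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
& $0\le\alpha<1/2$ & $\alpha=1/2$ & $1/2<\alpha\le1$\\ \hline
independent & $(\log p/n)^\alpha$ & $\sqrt{\log N}\sqrt{\log p/n}$ & $\sqrt{\log p/n}$\\
dependent & $(\log p/n)^\alpha$ & $\log N\sqrt{\log p/n}$ & $\sqrt{\log p/n}$
\end{tabular}
\end{center}

The proofs start from Maurey's device \cite{Pisier} of replacing a point of the ball by the average of $m$ random vertices. It was combined with a second order Taylor expansion in \cite{Barron} to study $\ell_1$-penalized likelihood. We use it for all dyadic $m$ together. Paying the entropy $m\log(2p)$ at each scale, as in Dudley's bound, gives $\Omega_1$. To obtain $\Omega_2$ we prove that the scales can share a single $\log(2p)$ (Theorem \ref{geometry.theorem}). Geometric arguments for $\ell_1$-balls that improve on Dudley's bound were called for in \cite{vdG}. Here one is needed, because there is no evident linear process with which to compare.

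Several ingredients come from elsewhere. Chaining with mutual information is due to \cite{Asadi}, following \cite{Russo}. Our chain is obtained from the variational problem of \cite{WW}, also known as the information bottleneck \cite{Tishby}. The link between that problem and maximal correlation is developed in \cite{AG} and \cite{Anantharam}. An entropy argument has also recently sharpened the logarithms in the restricted isometry property \cite{Burstein}. Our lower bounds attach independent coefficients to the words of a code, as in \cite{Feldman}. They do so on many scales at once, in the spirit of the product of simplices by which \cite{Zhang} disproved Talagrand's convex hull inequality in $L^q$, $q>2$. For uniform laws for martingales in general we refer to \cite{RST}.

\subsection{Organization of the paper}
Section \ref{oracle.section} states the oracle inequality, its converse and the result for dependent observations. Section \ref{tools.section} collects elementary inequalities. The geometric result is in Section \ref{geometry.section}, and Section \ref{bounds.section} derives (\ref{main.equation}) from it. After the remarks of Section \ref{conclusion.section}, we prove the theorems of Section \ref{oracle.section} in Section \ref{proofs.section}.

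\section{The oracle inequality and its converse}\label{oracle.section}

Let $\theta^0$ minimize $P\rho_\theta$ over $\Theta$, let $S_0$ be its support, and let ${\cal E}(\theta):=P(\rho_\theta-\rho_{\theta^0})$ be the excess risk. For $h\in\R^p$, the vector $h_S$ is obtained by setting the entries outside $S$ to zero.

\begin{condition}\label{margin.condition} (Margin and compatibility)
There are a semi-norm $\tau$ and a number $\Gamma$ such that ${\cal E}(\theta)\ge\tau^2(\theta-\theta^0)$ on $\Theta$, and $\|h_{S_0}\|_1\le\Gamma\tau(h)$ whenever $\|h_{S_0^c}\|_1\le3\|h_{S_0}\|_1$.
\end{condition}

For example, $\Gamma^2=|S_0|$ will do when $\tau$ is the Euclidean norm.

\begin{theorem}\label{oracle.theorem}
Suppose that $\Theta\subset B_M(\theta^0)$ and that Condition \ref{smooth.condition} holds on $B_M(\theta^0)$, with $\EE K_n^2\le\bar K^2$. For $t>0$ and a suitable universal constant $C$, put
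$$\lambda_0:=C\bar K\bigl(1+\Omega_2(M)\bigr)\sqrt{\frac{\log(2p)+t}n}.$$
With probability at least $1-4(2+\log_2n){\rm e}^{-t}-4\PP(K_n>\bar K)$,
\begin{equation}\label{slope.equation}
|Y(\theta,\theta^0)|\le\lambda_0\|\theta-\theta^0\|_1\qquad\forall\ \theta\in B_M(\theta^0).
\end{equation}
On this event, for every $\lambda\ge2\lambda_0$, we have ${\cal E}(\hat\theta)\le2\lambda\|\theta^0\|_1$. If Condition \ref{margin.condition} holds, we also have
$${\cal E}(\hat\theta)+\lambda\|\hat\theta-\theta^0\|_1\le4\lambda^2\Gamma^2 .$$
\end{theorem}

The lower bounds hold already under a pointwise version of Condition \ref{smooth.condition}.

\begin{definition}
The class ${\cal R}_\omega$ consists of the losses that are continuously differentiable on $\R^p$ and satisfy, for all $X\in{\cal X}$ and all $j,\theta,\tilde\theta$,
$$|\partial_j\rho_\theta(X)|\le1,\qquad|\partial_j\rho_\theta(X)-\partial_j\rho_{\tilde\theta}(X)|\le\omega(\|\theta-\tilde\theta\|_1).$$
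\end{definition}

Such a loss satisfies Condition \ref{smooth.condition} with $K_n=1$ on every ball. This remains true if a non-random function of $\theta$ is added to it.

\begin{theorem}\label{converse.theorem}
Let $\omega$ be a modulus, $n^2\le p\le{\rm e}^{n/2}/2$, $\Theta=B_1(0)$ and $\lambda_*:=\Omega_2(1)\sqrt{\log(2p)/n}$. There is a loss $\rho\in{\cal R}_\omega$ on a finite space ${\cal X}$ with the following properties. In each of them the observations are i.i.d.

(i) There is a distribution, with $P\rho_\theta=0$ for all $\theta$, under which
$$\EE\sup_{\theta\in B_1(0)}|Y(\theta,0)|\ge c\lambda_* .$$

(ii) Take this distribution and the loss $\rho_\theta+\|\theta\|_2^2$, so that $\theta^0=0$ and ${\cal E}(\theta)=\|\theta\|_2^2$. If $\lambda\ge0$ and $\lambda+\log(2p)/n\le c\lambda_*$, then $\|\hat\theta-\theta^0\|_1\ge c$ with probability at least $1-(2p)^{-c}$.

(iii) For every estimator $\tilde\theta$ there is a distribution under which $P\rho_\theta$ attains its minimum over $\R^p$ at a point $\theta^0$ with $\|\theta^0\|_1=1$, and $\EE\,{\cal E}(\tilde\theta)\ge c\lambda_*$.
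\end{theorem}

By (\ref{main.equation}), the minimizer of the empirical risk over $B_1(0)$ has expected excess risk at most $C\lambda_*$, for every loss in ${\cal R}_\omega$. Hence (iii) identifies $\lambda_*$ as the minimax order for the worst loss in the class.

Now drop the independence. The counterpart of $Y$ is the martingale average
$$\tilde Y(\theta,\theta^*):=\frac1n\sum_{i=1}^n\Bigl\{(\rho_\theta-\rho_{\theta^*})(X_i)-\EE\bigl[(\rho_\theta-\rho_{\theta^*})(X_i)\,\big|\,X_1,\ldots,X_{i-1}\bigr]\Bigr\},$$
where we assume that regular conditional distributions exist.

\begin{theorem}\label{dependent.theorem}
For every $\rho\in{\cal R}_\omega$ and every joint law of $X_1,\ldots,X_n$,
$$\EE\sup_{\theta\in B_M(\theta^*)}|\tilde Y(\theta,\theta^*)|\lesssim M\bigl(1+\Omega_1(M)\bigr)\sqrt{\frac{\log(2p)}n}.$$
If $n^2\le p\le{\rm e}^{n/2}/2$, there are a loss in ${\cal R}_\omega$ and a joint law for which
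$$\EE\sup_{\theta\in B_1(0)}|\tilde Y(\theta,0)|\gtrsim\Omega_1(1)\sqrt{\frac{\log(2p)}n}.$$
\end{theorem}

Combining the upper bounds with the lower bounds for $p=n^2$ and $n\to\infty$ gives the following criterion.

\begin{corollary}
Let $\omega$ be a modulus. There is a constant $C_\omega$ such that
$$\EE\sup_{\theta\in B_1(0)}|Y(\theta,0)|\le C_\omega\sqrt{\log(2p)/n}$$
for all $n$ and $p$, all losses in ${\cal R}_\omega$ and all independent observations, if and only if $\sum_{m\ge1}\omega^2(1/m)<\infty$. The same statement for $\tilde Y$ and arbitrarily dependent observations holds if and only if $\sum_{m\ge1}\omega(1/m)/\sqrt m<\infty$.
\end{corollary}

A modulus that behaves like $\sqrt t/\log(1/t)$ near zero meets the first criterion but not the second.

\section{Information and sampling inequalities}\label{tools.section}

\subsection{An information inequality}
We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. They are applied only to variables with finitely many values. If $V$ and $V'$ are conditionally independent given $\xi$, then
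\begin{equation}\label{subadditive.equation}
I(\xi;V,V')=H(V,V')-H(V|\xi)-H(V'|\xi)\le I(\xi;V)+I(\xi;V').
\end{equation}
The next lemma is a version of the inequality of \cite{Russo}.

\begin{lemma}\label{information.lemma}
Let $\xi$ be a Rademacher vector in $\R^q$, let $V$ be finitely valued, and let $h$ take values in $\R^q$. Then
$$|\EE\langle\xi,h(V)\rangle|\le\sqrt{2I(\xi;V)\,\EE|h(V)|^2}.$$
\end{lemma}

{\bf Proof.} For $t\in\R$, the variational formula for the Kullback--Leibler divergence and the bound $\EE\exp\langle\xi,u\rangle\le\exp(|u|^2/2)$ give
$$t\,\EE\bigl[\langle\xi,h(v)\rangle\,\big|\,V=v\bigr]\le{\rm KL}(\PP_{\xi|V=v}\,\|\,\PP_\xi)+t^2|h(v)|^2/2 .$$
Average over $v$ and optimize over $t$. \eop

\subsection{Sampling from the simplex}
Let $\Delta$ be the probability simplex in $\R^d$, $d\ge2$, with vertices $e_1,\ldots,e_d$. Given $x\in\Delta$, let $J_1,J_2,\ldots$ be independent draws from the distribution $x$, and put $\bar x_m:=\sum_{l\le m}e_{J_l}/m$. The Bernstein polynomial of $F:\Delta\to\R^q$ is
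$${\sf B}_mF(x):=\EE F(\bar x_m).$$
Let $w\ge0$ be concave and non-decreasing. We call $F$ {\it $w$-smooth} if it is continuously differentiable and
$$|(F'(x)-F'(\tilde x))h|\le w(\|x-\tilde x\|_1)\|h\|_1$$
for all $x,\tilde x\in\Delta$ and all $h$ with $\sum_jh_j=0$. Such an $h$ is a non-negative combination of vectors $e_j-e_{j'}$ with total weight $\|h\|_1/2$. It is therefore enough to check bounds on derivatives in these directions. Integrating along a segment and using concavity, we find for $x,x+h\in\Delta$ that
\begin{equation}\label{taylor.equation}
|F(x+h)-F(x)-F'(x)h|\le\|h\|_1\,w(\|h\|_1/2).
\end{equation}

\begin{lemma}\label{sampling.lemma}
Let $F$ be $w$-smooth.

(a) Let $\eta_1,\ldots,\eta_m$ be independent and centered, with $\|\eta_l\|_1\le2/m$ and $x+\eta_1+\cdots+\eta_l\in\Delta$ for $0\le l\le m$. Then $|\EE F(x+\sum_l\eta_l)-F(x)|\le2w(1/m)$. In particular, $|{\sf B}_mF-F|\le2w(1/m)$.

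(b) ${\sf B}_mF$ is $w$-smooth.

(c) If $|F|\le F_0$ and $0<t\le1$, then $F$ is Lipschitz for $\|\cdot\|_1$ with constant $2F_0/t+2w(t)$.

(d) If $F$ is Lipschitz for $\|\cdot\|_1$ with constant $L$, then $\EE|F(\bar x_m)-{\sf B}_mF(x)|^2\le2L^2/m$.
\end{lemma}

{\bf Proof.} (a) Add the $\eta_l$ one at a time and apply (\ref{taylor.equation}). Each linear term has mean zero, and each remainder is at most $2w(1/m)/m$. For the last claim take $\eta_l=(e_{J_l}-x)/m$.

(b) Let $s:=\sum_{l<m}e_{J_l}/m$ and $h=e_j-e_{j'}$. Differentiating the polynomial gives
$$({\sf B}_mF)'(x)h=m\,\EE\Bigl[F\Bigl(s+\frac{e_j}m\Bigr)-F\Bigl(s+\frac{e_{j'}}m\Bigr)\Bigr]=\int_0^1\EE F'\Bigl(s+\frac{e_{j'}+th}m\Bigr)h\,dt .$$
Couple each draw from $x$ with a draw from $\tilde x$ so that they differ with probability $\|x-\tilde x\|_1/2$. Then $\EE\|s-\tilde s\|_1\le\|x-\tilde x\|_1$, and Jensen's inequality for $w$ gives the claim.

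(c) Apply (\ref{taylor.equation}) with $h=t(e_j-x)$ to get $|F'(x)(e_j-x)|\le2F_0/t+2w(t)$. Hence $|F'(x)(e_j-e_{j'})|$ is at most twice this number.

(d) Changing one draw changes $F(\bar x_m)$ by at most $2L/m$. Apply the Efron--Stein inequality to each coordinate and add. \eop

\section{The geometry of the simplex}\label{geometry.section}

Let $\xi$ be a finitely valued random variable, and let $x=x(\xi)$ be a point of $\Delta$ depending on it. Given $\xi$, draw $J_1,J_2,\ldots$ independently from $x$, and put $U_k:=(J_1,\ldots,J_{2^k})$.

The sample $U_k$ carries at most $2^k\log d$ nats of information about $\xi$. It can carry nearly this much for many $k$ at once, for instance when $x$ is uniform on a random set of $\sqrt d$ vertices. The next theorem replaces $U_k$ by a variable $W_k$ that estimates as well as $U_k$ does. The gain is that the information, divided by $2^k$, is now of order $\log d$ {\it after summation over all $k$}.

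\begin{theorem}\label{geometry.theorem}
There are finitely valued random variables $W_0,W_1,\ldots$, which given $\xi$ are independent of each other and of the $J_l$, with the following properties.

(a) $\sum_{k\ge0}2^{-k}I(\xi;W_k)\le4\log d$.

(b) For every $k$ and every vector-valued function $h$, the conditional mean $\bar h:=\EE[h(U_k)|\xi]$ satisfies
$$\EE\bigl|\bar h-\EE[\bar h|W_k]\bigr|^2\le3\,\EE\bigl|h(U_k)-\bar h\bigr|^2 .$$
\end{theorem}

{\bf Proof.} Fix $k$ and write $U=U_k$. Let $\mu$ be the law of $\xi$. For a probability $\nu$ on the support of $\mu$, let $\nu Q$ be the law that $U$ has when $\xi$ has law $\nu$, and put
$$f(\nu):=H(\nu Q)-\tfrac34H(\nu).$$
Among all representations of $\mu$ as a finite mixture $\sum_v\pi_v\nu_v$ with positive weights, choose one that minimizes $\sum_v\pi_vf(\nu_v)$. The minimum is attained, because the graph of $f$ is compact and finite-dimensional, and so has a compact convex hull. Let $W=W_k$ be the label of the mixture component: $\PP(W=v)=\pi_v$, and $\xi$ has law $\nu_v$ given $W=v$. We generate each $W_k$ from $\xi$ with fresh randomness.

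To prove (a), compare with the mixture that has a single component. This gives $H(U|W)-\frac34H(\xi|W)\le H(U)-\frac34H(\xi)$, that is,
$$I(U;W)\ge\tfrac34I(\xi;W).$$
Write $U_{k+1}=(U,U')$ and $H_k:=H(U_k)$. The pairs $(U,W)$ and $(U',W)$ have the same law. By the data processing inequality and the subadditivity of entropy,
$$I(\xi;W)\ge I(U,U';W)\ge H_{k+1}-2H(U|W)=2I(U;W)-(2H_k-H_{k+1}).$$
The two displays yield $I(\xi;W)\le2(2H_k-H_{k+1})$, or
$$2^{-k}I(\xi;W_k)\le4\bigl(2^{-k}H_k-2^{-(k+1)}H_{k+1}\bigr).$$
The sum over $k$ telescopes, and $H_0\le\log d$.

To prove (b), we may take $h$ real-valued. Let $\EE_v$ denote expectation given $W=v$, and let $g(\xi):=\bar h-\EE_v\bar h$. For small $t$, the component $\nu_v$ is the average of the two probabilities $\nu^\pm:=(1\pm tg)\nu_v$, and $\nu^\pm Q=(1\pm t\,\EE_v[g|U])\,\nu_vQ$. Splitting $\nu_v$ in this way cannot lower the minimum. Expanding the entropies in $t$, we get
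$$0\le\frac{f(\nu^+)+f(\nu^-)}2-f(\nu_v)=\frac{t^2}2\Bigl(\tfrac34\EE_vg^2-\EE_v\bigl(\EE_v[g|U]\bigr)^2\Bigr)+O(t^4).$$
Hence $\EE_v(\EE_v[g|U])^2\le\frac34\EE_vg^2$. Now
$$\EE_vg^2=\EE_v\bigl[g\,(h(U)-\EE_v\bar h)\bigr]=\EE_v\bigl[\EE_v[g|U]\,(h(U)-\EE_v\bar h)\bigr].$$
By the Cauchy--Schwarz inequality it follows that
$$\EE_vg^2\le\tfrac34\EE_v(h(U)-\EE_v\bar h)^2=\tfrac34\Bigl(\EE_vg^2+\EE_v(h(U)-\bar h)^2\Bigr).$$
Rearrange and average over $v$. \eop

\section{Bounds for the symmetrized process}\label{bounds.section}

\subsection{Smooth functions on the simplex}
From now on $T_k:={\sf B}_{2^k}$ and $w_k:=w(2^{-k})$.

\begin{theorem}\label{simplex.theorem}
Let $F:\Delta\to\R^q$ be $w$-smooth with $|F|\le F_0$, and let $\xi$ be a Rademacher vector in $\R^q$. For an integer $k_*\ge0$, put $A^2:=\sum_{k=0}^{k_*}2^kw_k^2$. Then
$$\EE\sup_{x\in\Delta}\langle\xi,T_{k_*}F(x)\rangle\lesssim(F_0+A)\sqrt{\log d}.$$
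\end{theorem}

Chaining $F$ itself along the $W_k$ would charge its Lipschitz constant at every scale. We therefore cut the scales into blocks. In each block we first subtract a Bernstein polynomial, which leaves a function with a small Lipschitz constant.

{\bf Proof.} Let $x=x(\xi)$ be a point where the supremum is attained, and put $\Lambda(G):=\EE\langle\xi,G(x)\rangle$ for $G:\Delta\to\R^q$. Take the $W_k$ of Theorem \ref{geometry.theorem}, and let
$$r_k^2:=2^{-k}\bigl(I(\xi;W_k)+I(\xi;W_{k+1})\bigr),\qquad\mbox{so that}\qquad\sum_{k\ge0}r_k^2\le12\log d .$$
Fix $1\le b\le k_*$, and let $a:=\lfloor b/3\rfloor$ and $G:=F-T_aF$. Then
\begin{equation}\label{block.equation}
T_bF-T_aF=T_bG+(T_bT_aF-T_aF).
\end{equation}

{\it Step 1: the Lipschitz constant of $G$.} By Lemma \ref{sampling.lemma}(a) and (b), $|G|\le2w_a$ and $G$ is $2w$-smooth. We have $w_k\le A2^{-k/2}$ for $k\le k_*$. Thus Lemma \ref{sampling.lemma}(c), with $t=2^{-\lfloor a/3\rfloor}$, shows that $G$ is Lipschitz with constant
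$$L:=10A\,2^{-a/6}.$$

{\it Step 2: the chain.} For $a\le k\le b$, let $g_k:=\EE[T_kG(x)|W_k]$. Since $\EE[G(\bar x_{2^b})|\xi]=T_bG(x)$,
$$\Lambda(T_bG)=\EE\langle\xi,g_a\rangle+\sum_{k=a}^{b-1}\EE\langle\xi,g_{k+1}-g_k\rangle+\EE\langle\xi,G(\bar x_{2^b})-g_b\rangle .$$
Apply Theorem \ref{geometry.theorem}(b) with $h(U_k)=G(\bar x_{2^k})$. Together with Lemma \ref{sampling.lemma}(d), it gives
$$\EE|T_kG(x)-g_k|^2\le6L^22^{-k}.$$
Moreover $|T_kG-G|\le4w_k$. Consequently
$$|g_a|\le2w_a,\qquad\EE|g_{k+1}-g_k|^2\lesssim w_k^2+L^22^{-k},\qquad\EE|G(\bar x_{2^b})-g_b|^2\lesssim L^22^{-b}.$$
These three vectors are functions of $W_a$, of $(W_k,W_{k+1})$ and of $(U_b,W_b)$, respectively. By (\ref{subadditive.equation}), the mutual informations of these variables with $\xi$ are at most $2^ar_a^2$, $2^kr_k^2$ and $5\cdot2^b\log d$. Lemma \ref{information.lemma} now gives
\begin{align*}
\Lambda(T_bG)&\lesssim\sum_{k=a}^{b-1}r_k\bigl(2^{k/2}w_k+L\bigr)+L\sqrt{\log d}\\
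&\lesssim\sum_{k=a}^{b-1}r_k2^{k/2}w_k+A\,2^{-a/6}\sqrt{(a+1)\log d}.
\end{align*}
In the last line we used the Cauchy--Schwarz inequality and $b-a\le2a+2$.

{\it Step 3: the last term of (\ref{block.equation}).} For a map $\sigma:\{1,\ldots,2^a\}\to\{1,\ldots,2^b\}$, let
$$\Lambda_\sigma:=\EE\Bigl\langle\xi,F\Bigl(2^{-a}\sum_{l\le2^a}e_{J_{\sigma(l)}}\Bigr)\Bigr\rangle .$$
Then $\Lambda(T_bT_aF)$ is the average of $\Lambda_\sigma$ over all $\sigma$, and $\Lambda_\sigma=\Lambda(T_aF)$ when $\sigma$ is injective. The fraction of maps that are not injective is at most $2^{2a-b}\le2^{-a}$. Each $\Lambda_\sigma$ involves at most $2^a$ draws, so $|\Lambda_\sigma|\le F_0\sqrt{2^{a+1}\log d}$ by Lemma \ref{information.lemma}. Therefore
$$|\Lambda(T_bT_aF-T_aF)|\lesssim F_0\,2^{-a/2}\sqrt{\log d}.$$

{\it Step 4: summing the blocks.} Start with $b=k_*$, and replace $b$ by $\lfloor b/3\rfloor$ until zero is reached. The intervals $[a,b)$ obtained in this way partition $[0,k_*)$, and their left end points are distinct. Lemma \ref{information.lemma} also gives $\Lambda(T_0F)\le F_0\sqrt{2\log d}$. Adding up, we find
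$$\Lambda(T_{k_*}F)\lesssim\sum_{k<k_*}r_k2^{k/2}w_k+\sqrt{\log d}\,\sum_{a\ge0}\bigl(A\,2^{-a/6}\sqrt{a+1}+F_0\,2^{-a/2}\bigr).$$
The first sum is at most $A\sqrt{12\log d}$, and the second is at most $C(A+F_0)$. \eop

\subsection{Non-linear loss functions}\label{nonlinear.section}
Let $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ be a Rademacher vector independent of ${\bf X}:=(X_1,\ldots,X_n)$. Write $P_n^\varepsilon g:=\sum_i\varepsilon_ig(X_i,i)/n$ and $Y^\varepsilon(\theta,\theta^*):=P_n^\varepsilon(\rho^c_\theta-\rho^c_{\theta^*})$.

In the rest of the paper, unless stated otherwise, $k_*$ is the integer with $2^{k_*}\le N<2^{k_*+1}$. Thus $2^{-k_*}\le2\log(2p)/n$. Grouping the terms dyadically shows that
\begin{equation}\label{dyadic.equation}
\Omega_2^2(M)\le\sum_{k=0}^{k_*}2^k\omega^2(M2^{-k})\le2\Omega_2^2(M),\quad
\Omega_1(M)\le\sum_{k=0}^{k_*}2^{k/2}\omega(M2^{-k})\le2\Omega_1(M).
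\end{equation}
Condition \ref{smooth.condition} implies, for $h=\theta-\theta^*$ with $\|h\|_1\le M$, that
\begin{equation}\label{increments.equation}
\begin{split}
\Bigl\|\rho^c_\theta-\rho^c_{\theta^*}-\sum_jh_j\partial_j\rho^c_{\theta^*}\Bigr\|_n&\le K_n\|h\|_1\,\omega(\|h\|_1),\\
\|\rho^c_\theta-\rho^c_{\theta^*}\|_n&\le K_n\|h\|_1(1+\omega(M)).
\end{split}
\end{equation}

\begin{theorem}\label{symmetrized.theorem}
Under Condition \ref{smooth.condition},
$$\EE\Bigl[\sup_{\theta\in B_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|\,\Big|\,{\bf X}\Bigr]\lesssim MK_n\bigl(1+\Omega_2(M)\bigr)\sqrt{\frac{\log(2p)}n}.$$
\end{theorem}

{\bf Proof.} Take $d=2p$ and map $\Delta$ onto $B_M(\theta^*)$ by $\theta_j(x):=\theta_j^*+M(x_j-x_{p+j})$. Let $F(x)\in\R^n$ have entries $(\rho^c_{\theta(x)}-\rho^c_{\theta^*})(X_i,i)/\sqrt n$. Then $Y^\varepsilon(\theta(x),\theta^*)=\langle\varepsilon,F(x)\rangle/\sqrt n$. The function $F$ is $w$-smooth with $w(t)=MK_n\omega(Mt)$. By (\ref{dyadic.equation}) and (\ref{increments.equation}), Theorem \ref{simplex.theorem} applies with
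$$F_0+A\lesssim MK_n(1+\Omega_2(M)).$$
The part of $F$ that it does not cover satisfies
$$|\langle\varepsilon,F-T_{k_*}F\rangle|\le2\sqrt n\,w_{k_*}\le2A\sqrt{n2^{-k_*}}\lesssim A\sqrt{\log(2p)}.$$
This bounds the expected supremum of $Y^\varepsilon$. The process is symmetric and vanishes at $\theta^*$, so taking absolute values costs at most a factor $2$. \eop

The bound (\ref{main.equation}) follows by the usual symmetrization inequality for expectations.

\subsection{Lipschitz functions of smooth predictors}
It is enough that the loss depends in a Lipschitz way on quantities that are smooth. This covers, for example, quantile regression with a smooth non-linear regression function. Linear predictors give back the extended generalized linear models of \cite{vdG}.

\begin{corollary}\label{composite.corollary}
Let $f_\theta(X_i,i)\in\R^r$ satisfy Condition \ref{smooth.condition} in place of $\rho^c_\theta$, with $S^2:=\sum_{m\ge1}\omega^2(M/m)<\infty$. Suppose that $|\rho^c_\theta-\rho^c_{\tilde\theta}|\le|f_\theta-f_{\tilde\theta}|$ at each $(X_i,i)$, for all $\theta,\tilde\theta\in B_M(\theta^*)$. Then
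$$\EE\Bigl[\sup_{\theta\in B_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|\,\Big|\,{\bf X}\Bigr]\lesssim MK_n(1+S)\sqrt{\frac{\log(2p)}n}.$$
\end{corollary}

{\bf Proof.} Let $F(x)\in\R^{nr}$ collect the vectors $(f_{\theta(x)}-f_{\theta^*})(X_i,i)/\sqrt n$. Under the stated Lipschitz condition, the vector contraction inequality \cite[Theorem 3]{Maurer} says that, given ${\bf X}$,
$$\sqrt n\,\EE\sup_\theta Y^\varepsilon(\theta,\theta^*)\le\sqrt2\,\EE\sup_x\langle\xi,F(x)\rangle,$$
where $\xi$ is a Rademacher vector in $\R^{nr}$. Apply Theorem \ref{simplex.theorem} as before, but let $k_*\to\infty$. By Lemma \ref{sampling.lemma}(a), $T_{k_*}F\to F$ uniformly. \eop

\section{Concluding remarks}\label{conclusion.section}

On bounded $\ell_1$-balls, the order $\sqrt{\log p/n}$ does not rely on linear predictors. Slightly more than one and a half derivatives are enough. The two criteria of Section \ref{oracle.section} also give a statistical meaning to the gap between the two kinds of chaining. The Dudley type sum $\Omega_1$ is exact when later observations can react to earlier ones. Independence is what allows the scales to share their entropy.

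The necessity statements concern the worst loss with a given modulus. A particular loss may behave better, as Corollary \ref{composite.corollary} shows. We have not determined the exact order for $p<n^2$. The tuning parameter depends on the radius of the ball, and the oracle inequality concerns global minimizers. Finally, Theorem \ref{geometry.theorem} does not by itself settle Research problem 2.1.9 of \cite{Talagrand}: in Theorem \ref{simplex.theorem} the linear part $T_0F$ is bounded in a single step and is not chained.

\section{Proofs of Theorems \ref{oracle.theorem}, \ref{converse.theorem} and \ref{dependent.theorem}}\label{proofs.section}

\subsection{Proof of Theorem \ref{oracle.theorem}}
Put $R:=\bar K(1+\Omega_2(M))$ and $u:=R\sqrt{(\log(2p)+t)/n}$. Condition on a sample with $K_n\le\bar K$.

For $r\le M$, the supremum of $|Y^\varepsilon(\theta,\theta^0)|$ over $B_r(\theta^0)$ is a convex function of $\varepsilon$. By (\ref{increments.equation}) its Euclidean Lipschitz constant is at most $rR/\sqrt n$. Hence it exceeds its mean by more than $rR\sqrt{8t/n}$ with probability at most ${\rm e}^{-t}$ \cite[Theorem 6.10]{BLM}. By Theorem \ref{symmetrized.theorem}, it is thus at most $Cru$ with probability at least $1-{\rm e}^{-t}$. We use this for $r=2^{-k}M$, $0\le k\le k_*$, which deals with all $\theta$ with $\|\theta-\theta^0\|_1\ge M/N$.

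For the other $\theta$, (\ref{increments.equation}) gives
$$|Y^\varepsilon(\theta,\theta^0)|\le\|\theta-\theta^0\|_1\Bigl(\max_j|P_n^\varepsilon\partial_j\rho^c_{\theta^0}|+\bar K\omega(M/N)\Bigr).$$
Here $\bar K\omega(M/N)\le\bar K\Omega_2(M)/\sqrt N\le u$. By Hoeffding's inequality, the maximum is at most $\sqrt2u$ with probability at least $1-{\rm e}^{-t}$.

Let $g_\theta:=(\rho^c_\theta-\rho^c_{\theta^0})/\|\theta-\theta^0\|_1$ for $\theta\ne\theta^0$. We have shown, with some $C\ge1$, that
$$\PP\Bigl(\sup_\theta|P_n^\varepsilon g_\theta|>Cu\Bigr)\le(k_*+2){\rm e}^{-t}+\PP(K_n>\bar K),$$
and $k_*\le\log_2n$. Moreover $\EE\|g_\theta\|_n^2\le R^2$. For $s\ge R/\sqrt n$, the symmetrization inequality for probabilities \cite[Section II.3]{Pollard} therefore gives
$$\PP\Bigl(\sup_\theta|(P_n-P)g_\theta|>4s\Bigr)\le4\,\PP\Bigl(\sup_\theta|P_n^\varepsilon g_\theta|>s\Bigr).$$
Taking $s=Cu$ proves (\ref{slope.equation}).

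The rest is the standard argument of \cite{BvdG}. Let $h:=\hat\theta-\theta^0$. The definition of $\hat\theta$ and (\ref{slope.equation}) give
$${\cal E}(\hat\theta)+\lambda\|\hat\theta\|_1\le\tfrac\lambda2\|h\|_1+\lambda\|\theta^0\|_1 .$$
The first claim follows from the triangle inequality. The display also implies ${\cal E}(\hat\theta)+\frac\lambda2\|h_{S_0^c}\|_1\le\frac{3\lambda}2\|h_{S_0}\|_1$. Under Condition \ref{margin.condition} we conclude that
$${\cal E}(\hat\theta)+\tfrac\lambda2\|h\|_1\le2\lambda\|h_{S_0}\|_1\le2\lambda\Gamma\,{\cal E}(\hat\theta)^{1/2}\le\tfrac12{\cal E}(\hat\theta)+2\lambda^2\Gamma^2 .$$
\eop

\subsection{A loss for the lower bounds}
One loss serves for all the lower bounds. Only the law of the observations will change.

Let $n^2\le p\le{\rm e}^{n/2}/2$ and $D:=\lfloor\log_2\sqrt p\rfloor$. These bounds force $n\ge4$ and $\log(2p)\ge3$, so that $2^{k_*+1}\le2N\le n\le\sqrt p$. It follows that
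\begin{equation}\label{sizes.equation}
k_*+1\le D,\qquad2^{k_*+1+D}\le p,\qquad\log(2p)\lesssim D\le n/2,\qquad2^{k_*}D\le2n .
\end{equation}

{\bf The scales.} Let $\alpha_k:=2^{k/2}\omega(2^{-k})$ for $0\le k\le k_*$. Let ${\cal D}$ be the set of those $k$ for which $\alpha_{k'}\le2^{|k-k'|/4}\alpha_k$ for all $k'$. For any $k$, an index $k'$ that maximizes $2^{-|k-k'|/4}\alpha_{k'}$ belongs to ${\cal D}$ and satisfies $\alpha_k\le2^{-|k-k'|/4}\alpha_{k'}$. Summing geometric series and using (\ref{dyadic.equation}), we get
\begin{equation}\label{dominant.equation}
\sum_{k\in{\cal D}}\alpha_k^2\gtrsim\Omega_2^2(1),\qquad\sum_{k\in{\cal D}}\alpha_k\gtrsim\Omega_1(1).
\end{equation}
On the other hand,
\begin{equation}\label{lacunary.equation}
\sum_{k\in{\cal D}}\omega(2^{-k})\min(1,2^kt)\lesssim\omega(t),\qquad t>0 .
\end{equation}
Indeed, if $k_1$ is the smallest element of ${\cal D}$ with $2^{k_1}t\ge1$, then for $k\ge k_1$
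$$\omega(2^{-k})\le2^{-(k-k_1)/4}\omega(2^{-k_1})\le2^{-(k-k_1)/4}\omega(t).$$
If $k_2$ is the largest element of ${\cal D}$ with $2^{k_2}t<1$, then for $k\le k_2$
$$2^kt\,\omega(2^{-k})\le2^{-(k_2-k)/4}\,2^{k_2}t\,\omega(2^{-k_2})\le2^{-(k_2-k)/4}\omega(t),$$
because $\omega(s)/s$ is non-increasing.

{\bf The bumps.} Label $2^{k_*+1+D}$ of the coordinates by pairs $(u,s)$, with $u\in\{0,1\}^{k_*+1}$ and $s\in\{-1,1\}^D$. The loss will not depend on the other coordinates. We write $u|k$ for the first $k$ entries of $u$. An index $l\in\{1,\ldots,D\}$ is called a {\it digit}, and a $\{-1,1\}$-valued function of $u$ is called a {\it pattern}.

For each $k$, with $m=2^k$, choose a set ${\cal C}_k$ of binary words $z=(z_v)_{v\in\{0,1\}^k}$ that contains the zero word, has all mutual Hamming distances larger than $m/4$, and is maximal with these properties. By Hoeffding's inequality, $|{\cal C}_k|\ge{\rm e}^{m/8}$. In particular $|{\cal C}_k|\ge2$.

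Fix two infinitely differentiable functions $\chi,\Phi:\R\to[0,1]$. The function $\chi$ is even, with $\chi(0)=0$ and $\chi(y)=1$ for $|y|\ge1$. The function $\Phi$ equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/10,\infty)$. For a scale $k$, a digit $l$ and a pattern $\zeta$, define
$$y_v(\theta):=m\sum_{(u,s):\,u|k=v}\zeta(u)s_l\,\theta_{u,s},\qquad
d_z(\theta):=\frac1m\sum_v|\chi(y_v(\theta))-z_v|,$$
and put $\phi^{k,l,\zeta}_z:=\Phi(d_z)$ for $z\in{\cal C}_k$. The function $d_z$ is smooth, because each of its terms is either $\chi(y_v)$ or $1-\chi(y_v)$. Let $\Psi=\sum_{z\in{\cal C}_k}\sigma_z\phi_z^{k,l,\zeta}$ with $|\sigma_z|\le1$. We need four facts.

(F1) The functions $\phi_z^{k,l,\zeta}$, $z\in{\cal C}_k$, have disjoint supports, since $d_z+d_{z'}>1/4$ for $z\ne z'$. In particular $|\Psi|\le1$.

(F2) Each coordinate of $\theta$ enters at most one $y_v$, with coefficient $\pm m$. So the first partial derivatives of $d_z$ are bounded by $C$, and the second ones by $Cm$. By (F1) the same holds for $\Psi$. Hence
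$$|\partial_j\Psi|\le C,\qquad|\partial_j\Psi(\theta)-\partial_j\Psi(\tilde\theta)|\le C\min(1,2^k\|\theta-\tilde\theta\|_1).$$

(F3) We have $d_0(\theta)\le\|\chi'\|_\infty\|\theta\|_1$. So $\Psi=\sigma_0$ on $B_{c_0}(0)$, where $c_0:=1/(16\|\chi'\|_\infty)$.

(F4) For patterns $a=(a_1,\ldots,a_D)$, let $\theta^a$ put mass $2^{-(k_*+1)}$ on each coordinate $(u,a(u))$. Then $\|\theta^a\|_1=1$ and $\|\theta^a\|_2^2\le\log(2p)/n$. Moreover, $y_v(\theta^a)$ is the average of $\zeta a_l$ over the $u$ with $u|k=v$. For $z\in{\cal C}_k$ define the pattern
$$\pi_{k,z}(u):=\begin{cases}1,&u_{k+1}=0,\\ 2z_{u|k}-1,&u_{k+1}=1.\end{cases}$$
It depends on $u|(k+1)$ only. Suppose that $\zeta a_l$ equals $\pi_{k,z}$ times a pattern that depends on $u|k$ only. Then $|y_v(\theta^a)|=z_v$ for all $v$, so $\phi_z^{k,l,\zeta}(\theta^a)=1$ and $\Psi(\theta^a)=\sigma_z$.

{\bf The loss.} An observation $X$ specifies, for each $k\in{\cal D}$, a digit $l_k$, a pattern $\zeta_k$, and coefficients $\sigma_{k,z}\in\{-1,0,1\}$ for $z\in{\cal C}_k$. A scale is {\it idle} if its coefficients are all zero, and we then take $l_k=1$ and $\zeta_k\equiv1$. We set
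\begin{equation}\label{loss.equation}
\rho_\theta(X):=-\kappa\sum_{k\in{\cal D}}\omega(2^{-k})\sum_{z\in{\cal C}_k}\sigma_{k,z}\,\phi_z^{k,l_k,\zeta_k}(\theta).
\end{equation}
By (F2) and (\ref{lacunary.equation}), $\rho\in{\cal R}_\omega$ if the universal constant $\kappa>0$ is small enough. By (F1) and (\ref{lacunary.equation}) with $t=1$, we also have $|\rho_\theta|\le C$.

We shall use a standard consequence of the lower bound for binomial tails. The maximum of $Q\ge2$ independent sums, each of $r$ independent fair signs, has mean at least $c\min(\sqrt{r\log Q},r)$. For independent fair signs $\sigma_{i,z}$ this gives
\begin{equation}\label{maximum.equation}
\EE\max_{z\in{\cal C}_k}\sum_{i=1}^r\sigma_{i,z}\gtrsim\sqrt{2^kr}\qquad\mbox{whenever }r\ge2^k/8 .
\end{equation}

\subsection{Proof of Theorem \ref{converse.theorem}}
We divide the digits among the scales. There are integers $b_k\ge0$, $k\in{\cal D}$, with $\sum_kb_k\le D$ and
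\begin{equation}\label{allocation.equation}
\sum_{k\in{\cal D}}\alpha_k\sqrt{b_k/n}\gtrsim\lambda_* .
\end{equation}
To see this, let $A^2:=\sum_{k\in{\cal D}}\alpha_k^2$. If the terms with $\alpha_k^2\ge A^2/D$ make up at least half of $A^2$, take $b_k=\lfloor D\alpha_k^2/A^2\rfloor$. Otherwise take all $b_k=1$, which (\ref{sizes.equation}) allows. In both cases $\sum_k\alpha_k\sqrt{b_k}\ge A\sqrt{D/8}$, and (\ref{dominant.equation}) gives (\ref{allocation.equation}).

Choose disjoint sets ${\cal L}_k$ of $b_k$ digits. Scales with $b_k=0$ are left idle and are omitted from the sums below. For the other scales, independently, $l_k$ is uniform on ${\cal L}_k$ and $\zeta_k\equiv1$.

A {\it message} ${\bf z}$ assigns a word $z(l)\in{\cal C}_k$ to each $l\in{\cal L}_k$, for each $k$. Let $\theta({\bf z}):=\theta^a$, where $a_l=\pi_{k,z(l)}$ for $l\in{\cal L}_k$, and $a_l\equiv1$ for unused digits. By (F4), $\phi^{k,l,1}_{z(l)}(\theta({\bf z}))=1$ for all $k$ and all $l\in{\cal L}_k$.

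{\bf (i)} Let the $\sigma_{k,z}$ be independent fair signs, independent of the digits. Then $P\rho_\theta=0$. With an extra index $i$ for the observation, (F3) and (F4) give
$$Z:=\max_{\bf z}P_n(\rho_0-\rho_{\theta({\bf z})})=\frac\kappa n\sum_k\omega(2^{-k})\sum_{l\in{\cal L}_k}\ \max_{z\in{\cal C}_k}\sum_{i:\,l_{i,k}=l}(\sigma_{i,k,z}-\sigma_{i,k,0}).$$
The number of $i$ with $l_{i,k}=l$ is binomial with mean $n/b_k\ge2$. By the Paley--Zygmund inequality, it is at least $n/(2b_k)$ with probability at least $1/6$. By (\ref{sizes.equation}), $n/(2b_k)\ge2^k/4$. The terms $\sigma_{i,k,0}$ that are subtracted do not depend on $z$ and have mean zero. So (\ref{maximum.equation}) and (\ref{allocation.equation}) yield
$$\EE Z\gtrsim\frac1n\sum_k\omega(2^{-k})\,b_k\sqrt{2^kn/b_k}=\sum_k\alpha_k\sqrt{b_k/n}\gtrsim\lambda_* .$$
Since $Z\le\sup_{\theta\in B_1(0)}|Y(\theta,0)|$, this proves (i).

{\bf (ii)} Changing one observation changes $Z$ by at most $C/n$. Also $n\lambda_*^2\ge\log(2p)$. By the bounded differences inequality, $Z>c\lambda_*$ with probability at least $1-(2p)^{-c}$. On this event, for the best message, the penalized empirical risk at $\theta({\bf z})$ minus its value at $0$ is at most
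$$-Z+\log(2p)/n+\lambda<0 .$$
By (F3), no point of $B_{c_0}(0)$ has a smaller penalized empirical risk than $0$. Hence $\|\hat\theta\|_1>c_0$.

{\bf (iii)} Let $\delta_k^2:=2^kb_k/(16n)$. This is at most $1/8$ by (\ref{sizes.equation}). For a message ${\bf z}$, modify the distribution in (i) as follows: given the digits, the sign $\sigma_{k,z(l_k)}$ has mean $\delta_k$, for each $k$. The other signs stay fair, and all signs stay conditionally independent. The risk is then
$$P_{\bf z}\rho_\theta=-\kappa\sum_k\omega(2^{-k})\frac{\delta_k}{b_k}\sum_{l\in{\cal L}_k}\phi^{k,l,1}_{z(l)}(\theta).$$
It is minimized over $\R^p$ at $\theta^0=\theta({\bf z})$, where all these bumps equal one.

Fix $k$, a digit $l\in{\cal L}_k$, and all words of the message except $z(l)$. Let $\PP_z$ be the law of the sample when $z(l)=z$. Let $\mathbb Q$ be its law when the bias belonging to digit $l$ is removed. The likelihood ratio for one observation is $1+\delta_k{\bf 1}\{l_k=l\}\sigma_{k,z}$. Therefore
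$$\int\Bigl(\frac{d\PP_z}{d\mathbb Q}\Bigr)^2d\mathbb Q=\Bigl(1+\frac{\delta_k^2}{b_k}\Bigr)^n\le{\rm e}^{2^k/16}\le|{\cal C}_k|^{1/2}.$$
By (F1), the events $E_z:=\{\phi_z^{k,l,1}(\tilde\theta)>0\}$ are disjoint. Two applications of the Cauchy--Schwarz inequality give
$$\frac1{|{\cal C}_k|}\sum_z\PP_z(E_z)\le|{\cal C}_k|^{-3/4}\sum_z\mathbb Q(E_z)^{1/2}\le|{\cal C}_k|^{-1/4}\le2^{-1/4}.$$
Averaged over all messages, the expected excess risk of $\tilde\theta$ is thus at least
$$(1-2^{-1/4})\,\kappa\sum_k\omega(2^{-k})\delta_k\gtrsim\sum_k\alpha_k\sqrt{b_k/n}\gtrsim\lambda_* .$$
Some message attains at least this average. \eop

\subsection{Proof of Theorem \ref{dependent.theorem}}
{\bf The upper bound.} Take $d=2p$ and $\theta(x)$ as in Subsection \ref{nonlinear.section}. The real-valued function $F_i(x):=(\rho_{\theta(x)}-\rho_{\theta^*})(X_i)$ is bounded by $M$, and it is $w$-smooth with $w(t)=M\omega(Mt)$. Write
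$$F_i=T_0F_i+\sum_{k<k_*}(T_{k+1}-T_k)F_i+(F_i-T_{k_*}F_i).$$
Let $m=2^k$. For ${\bf j}\in\{1,\ldots,d\}^{2m}$, put $\bar x:=\sum_{l\le2m}e_{j_l}/(2m)$ and
$$h_i({\bf j}):=F_i(\bar x)-2^{-m}\sum_{s\in\{-1,1\}^m}F_i\Bigl(\bar x+\sum_{l\le m}s_l\,\frac{e_{j_l}-e_{j_{m+l}}}{2m}\Bigr).$$
Lemma \ref{sampling.lemma}(a) gives $|h_i|\le2w_k$. The last argument of $F_i$ is the average of $m$ vertices, one from each pair $(j_l,j_{m+l})$. Hence
$$(T_{k+1}-T_k)F_i(x)=\sum_{\bf j}x_{j_1}\cdots x_{j_{2m}}\,h_i({\bf j}).$$
For every $x$, the contribution of this term to $\tilde Y$ is thus a convex combination of the same $d^{2m}$ averages of martingale differences, and these differences are bounded by $4w_k$. By the Azuma--Hoeffding inequality, the expected supremum of its absolute value is at most $Cw_k\sqrt{2^k\log d/n}$.

In the same way $T_0F_i$ contributes at most $CM\sqrt{\log d/n}$. The last term contributes at most $4w_{k_*}\lesssim2^{k_*/2}w_{k_*}\sqrt{\log d/n}$. Add these bounds and use (\ref{dyadic.equation}).

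{\bf The lower bound.} We use the loss (\ref{loss.equation}). In the independent case the scales had to divide the digits among them. Now every scale uses every digit, because a digit can be handed on from the fine scales to the coarse ones.

Split the observations into $2D$ consecutive periods of length $n_0:=\lfloor n/(2D)\rfloor$, followed by a remainder. By (\ref{sizes.equation}), $n_0\ge n/(4D)\ge2^{k_*}/8$. For $k\in{\cal D}$ and $1\le l\le D$, scale $k$ works on digit $l$ during period $l+k_*-k$. At all other times it is idle. During this period the observations have
$$l_k=l,\qquad\zeta_k=\prod_{k'\in{\cal D},\,k'>k}\pi_{k',z(l,k')},$$
and the $\sigma_{i,k,z}$ are fresh fair signs. At the end of the period, $z(l,k)$ is defined as a word $z\in{\cal C}_k$ that maximizes the sum of $\sigma_{i,k,z}$ over the period.

The words $z(l,k')$ with $k'>k$ were determined in earlier periods. So the digits and patterns are predictable, and $\rho_\theta(X_i)$ has conditional mean zero given the past.

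After the last period, put $a_l:=\prod_{k\in{\cal D}}\pi_{k,z(l,k)}$. For the pattern $\zeta_k$ that was used with digit $l$,
$$\zeta_ka_l=\pi_{k,z(l,k)}\prod_{k'\in{\cal D},\,k'<k}\pi_{k',z(l,k')},$$
and the last product depends on $u|k$ only. By (F4), the single point $\theta^a$ therefore collects the winning word of every pair $(l,k)$. Since $\EE P_n\rho_0=0$, we obtain from (\ref{maximum.equation}) that
$$\EE\sup_{\theta\in B_1(0)}|\tilde Y(\theta,0)|\ge-\EE P_n\rho_{\theta^a}\gtrsim\frac Dn\sum_{k\in{\cal D}}\omega(2^{-k})\sqrt{2^kn_0}\gtrsim\sqrt{\frac Dn}\sum_{k\in{\cal D}}\alpha_k .$$
Now apply (\ref{sizes.equation}) and (\ref{dominant.equation}). \eop

\end{document}
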